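\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,natbib}
\usepackage{hyperref}

\newcommand{\rset}{\mathbb R}
\newcommand{\PP}{\mathbb P}
\newcommand{\PE}{\mathbb E}
\newcommand{\e}{\mathcal E}
\newcommand{\cB}{\mathsf B}
\newcommand{\q}{\mathsf q}
\newcommand{\rmd}{\mathrm d}
\newcommand{\lk}{\underline{\kappa}}
\newcommand{\pscal}[2]{\left\langle#1,#2\right\rangle}
\newcommand{\eqdef}{\stackrel{\mathrm{def}}{=}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{H\hspace{-3pt}}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title[Posterior contraction with instrumental variables]{A short proof of
posterior contraction for Bayesian variable selection with instrumental
variables}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2010]{62F15, 62Jxx}
\keywords{Quasi-posterior, endogeneity, spike-and-slab prior, posterior
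contraction}

\begin{abstract}
Instrumental variables make regression possible when some regressors are
endogenous. \citet{SAD} combined them with a spike-and-slab prior in high
dimensions, and their main theorem bounds the mass that the resulting
quasi-posterior leaves outside a small neighborhood of the true parameter. We
give a short, self-contained proof. Once the slab is recentered at the true
parameter, a single pointwise inequality replaces the tests, the covering
argument, the decomposition into shells and the sum over models. The theorem is
false as printed: its proof uses an identification inequality and an upper bound
on a scale parameter, and the statement omits both. We prove it with these two
conditions restored, the second in a weaker form, and we show by examples that
neither can be dropped. The rate and the admissible constants are unchanged, and
our bound is non-asymptotic.
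\end{abstract}

\maketitle

\section{Introduction}

Least squares is in general inconsistent when the regressors of a linear model
$y_i=\pscal{x_i}{\theta}+\eta_i$ are correlated with the error. If instruments
$w_i$ are available, one can work instead with the moment equations
\[
\PE\left[w_i\left(y_i-\pscal{x_i}{\theta}\right)\right]=0
\]
and the generalized method of moments (GMM) of \citet{hansen}. In high dimensions
there may be too many of these equations, and the focused GMM of \citet{FL} lets
each candidate model use only some of them. \citet{SAD}, referred to below as
SAD, turned this criterion into a quasi-likelihood in the sense of \citet{CH}
and combined it with a Gaussian spike-and-slab prior. Their main result
(Theorem~2 of the arXiv version) is a contraction bound for the quasi-posterior.

The proof in SAD, the only one that we know, follows the testing approach of
\citet{A17} and \citet{AB}. It imports tests built from a covering of the sparse
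vectors, cuts the parameter space into shells, integrates over each shell, and
sums over shells and models. Proofs without tests exist in related problems.
\citet{CSV} analyze the posterior ratio directly for Laplace slabs. \citet{JT} and
\citet[Lemma~2.1]{LJ} divide a uniform bound on the quasi-likelihood far from the
truth by the prior mass near the truth. \citet{LGL} treat Gaussian slabs in
ordinary regression, with bounded coefficients and a slab variance bounded away
from zero. The obstacle to a prior mass argument in the setting of SAD is that
the prior density at the true value $\theta_\star$ contains a factor
$e^{-\rho^2\|\theta_\star\|_2^2/2}$, which their hypotheses allow to be
exponentially small in the sample size.

This note makes two contributions. The first is a short proof. We write the
quasi-posterior as a density with respect to the prior \emph{recentered at
$\theta_\star$}. The small factor cancels, and the reference measure is still a
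probability. The mass of the bad set is therefore at most the supremum of the
density over that set, which we bound by the triangle inequality. The second
contribution is a correction of the statement, which cannot be proved as printed.
The conditions that we add are used in the proof of SAD, and they have
counterparts among the hypotheses of \citet[Theorem~3]{AB}.

Section~\ref{sec:model} describes the model and states the theorem.
Section~\ref{sec:ex} gives the counterexamples to the printed statement. The
proof is in Section~\ref{sec:proofs} and does not depend on
Section~\ref{sec:ex}.

\subsection{Notation}
We write $\|\cdot\|_2$ and $\|\cdot\|_\infty$ for the usual norms, $\|\cdot\|_0$
for the number of nonzero entries, $e_j$ for the $j$-th unit vector, and $A_j$ for
the $j$-th column of a matrix $A$. For $\delta\in\{0,1\}^p$ and $\theta\in\rset^p$,
the vector $\theta_\delta\in\rset^p$ has entries $\delta_j\theta_j$. The set
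$\rset^p_\delta$, which SAD use without defining it, is
$\{\theta_\delta:\theta\in\rset^p\}$, as in \citet{AB}. An infimum over the empty
set is $+\infty$, and a supremum over it is $-\infty$.

\section{Model and main result}\label{sec:model}

The data are $z=(y,X,W)\in\rset^n\times\rset^{n\times p}\times\rset^{n\times q}$,
with rows $(y_i,x_i',w_i')$. As in SAD, we take $p\geq n$ and $\|W_k\|_2=1$ for all
$k$, and we make the following two assumptions.

\begin{assumption}\label{H1}
The vectors $(y_i,x_i,w_i,\eta_i)$, $1\le i\le n$, are i.i.d., and
$y=X\theta_\star+\eta$ for some $\theta_\star\in\rset^p$. For some $\sigma_0>0$ and
all $v\in\rset^n$, almost surely, $\PE(\eta\,\vert\, W)=0$ and
$\PE(e^{\pscal{v}{\eta}}\,\vert\, W)\leq e^{\sigma_0^2\|v\|_2^2/2}$.
\end{assumption}

Let $\delta_\star\in\{0,1\}^p$ indicate the support of $\theta_\star$, and put
$s_\star\eqdef\|\theta_\star\|_0$. Fix an integer $\bar s\geq s_\star$, and let
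$\Delta_{\bar s}\eqdef\{\delta\in\{0,1\}^p:\|\delta\|_0\leq\bar s\}$. We suppose that
$\bar s\geq1$, since otherwise $\theta_\delta=\theta_\star=0$ and there is nothing to
estimate.

\begin{assumption}\label{H2}
The prior $\pi$ draws $\delta\in\Delta_{\bar s}$ with probability
$\omega_\delta\propto\q^{\|\delta\|_0}(1-\q)^{p-\|\delta\|_0}$, where
$\q=p^{-(1+u)}$ and $u>0$ is an absolute constant. Given $\delta$, the $\theta_j$
are independent, with law $\mathbf N(0,\rho^{-2})$ if $\delta_j=1$ and
$\mathbf N(0,\gamma)$ if $\delta_j=0$.
\end{assumption}

Each model $\delta$ comes with a set of instruments $T_\delta\in\{0,1\}^q$. Let
$W_\delta$ consist of the corresponding columns of $W$, and put
$M_\delta\eqdef W_\delta'X$ and
$\bar t\eqdef\max_{\delta\in\Delta_{\bar s}}\|T_\delta\|_0$. For a scale parameter
$\lambda>0$, the quasi-posterior is
\begin{equation}\label{post}
\check\Pi(\delta,\rmd\theta\,\vert\, z)\propto
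\exp\left(-\frac{1}{2\lambda}\|W_\delta'(y-X\theta_\delta)\|_2^2\right)
\pi(\delta,\rmd\theta).
\end{equation}
Let $\underline v(\delta)$ and $\bar v(\delta)$ be the infimum and the supremum of
$\|M_\delta v\|_2^2/(n\|v\|_2^2)$ over nonzero $v\in\rset^p_\delta$. Given constants
$\bar\kappa_1,\bar\kappa\geq0$ and $\lk>0$, let $\e$ be the set of $z$ for which
\begin{gather*}
\max_{k\leq q}\left|\pscal{W_k}{y-X\theta_\star}\right|\leq\sigma_0\sqrt{2\log(pq)},
\qquad \bar v(\delta_\star)\leq\bar\kappa,\\
\min_{\delta\in\Delta_{\bar s}}\underline v(\delta)\geq\lk,\qquad
\max_{\delta\in\Delta_{\bar s}}\max_{j\leq p}\|W_\delta'X_j\|_2\leq\bar\kappa_1\sqrt n.
\end{gather*}
Set
\[
\bar\rho\eqdef2\sigma_0\frac{\bar\kappa_1}{\lambda}\sqrt{2n\bar t\log(pq)},\qquad
\epsilon\eqdef2\sqrt2\,\sigma_0\frac{\bar\kappa_1}{\lk}
\sqrt{\frac{(\bar s+s_\star)\bar t\log(pq)}{n}},\qquad
R\eqdef\frac{n\lk\epsilon^2}{\lambda},
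\]
and
\[
\cB_{m,M}\eqdef\left\{(\delta,\theta)\in\Delta_{\bar s}\times\rset^p:\
\|\theta_\delta-\theta_\star\|_2\leq M\epsilon,\ \
\|\theta-\theta_\delta\|_2\leq m\sqrt{\gamma p}\right\}.
\]
The theorem of SAD takes $\gamma>0$, $\rho\geq1$ with
$\rho^2\|\theta_\star\|_\infty\leq\bar\rho$, and absolute constants $m>1$ and
$M>\max(u,128)$. It asserts that, for all large $p$,
\begin{equation}\label{printed}
1-\PE_\star\left[\check\Pi(\cB_{m,M}\vert z)\right]\leq\PP_\star(z\notin\e)
+\frac{1+(pq)^{\sigma_0^2\bar t/\lambda}}{p^{M^2(1+s_\star)}}+2e^{-(m-1)p/2},
\end{equation}
where $\PP_\star$ and $\PE_\star$ refer to the law of $z$. This statement differs
from its proof in three places.

\emph{Identification.} To apply the testing lemma, SAD use
\begin{equation}\label{id}
\|M_\delta(\theta_\delta-\theta_\star)\|_2^2\geq
n\lk\,\|\theta_\delta-\theta_\star\|_2^2
\end{equation}
for all $(\delta,\theta)\in\Delta_{\bar s}\times\rset^p$. On $\e$, this is guaranteed
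only when $\delta$ contains $\delta_\star$. We therefore put
\[
\e_\star\eqdef\{z\in\e:\ \text{\eqref{id} holds for all }
(\delta,\theta)\in\Delta_{\bar s}\times\rset^p\}.
\]
If $\underline v(\delta)$ is read as an infimum over vectors supported on the
union of $\delta$ and $\delta_\star$, then $\e_\star=\e$.

\emph{Scale.} The last step in SAD bounds a quantity larger than $e^{-M^2R/64}$
by $p^{-M^2(1+s_\star)}$. This requires $R\geq64(1+s_\star)\log p$, which is an
upper bound on $\lambda$. We need only
\begin{equation}\label{scale}
R\geq2.1\,(1+s_\star)\log p.
\end{equation}

\emph{The last exponent.} The proof in SAD obtains $(m-1)^2$ where
\eqref{printed} has $m-1$. This appears to be a misprint, and we treat both forms.

\begin{theorem}\label{thm}
Assume H\ref{H1}--H\ref{H2} and $p\geq2$. Let $\gamma>0$, let $\rho\geq1$ satisfy
$\rho^2\|\theta_\star\|_\infty\leq\bar\rho$, and let $m>1$ and $M>\max(u,128)$ be
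absolute constants.
\begin{enumerate}
\item[(a)] For every $\lambda>0$ and every $z\in\e_\star$,
\begin{equation}\label{path}
1-\check\Pi(\cB_{m,M}\vert z)\leq
D\,(pq)^{\sigma_0^2\bar t/\lambda}\,e^{-M(M-3)R/2}+e^{-(m-1)^2p/2},
\end{equation}
where $D\eqdef4p^{(1+u)s_\star}\bigl(1+\frac{n\bar\kappa}{\lambda\rho^2}\bigr)^{s_\star/2}$.
\item[(b)] If \eqref{scale} holds and $p\geq\bar\kappa/\sigma_0^2$, then
\begin{equation}\label{main}
1-\PE_\star\left[\check\Pi(\cB_{m,M}\vert z)\right]\leq\PP_\star(z\notin\e_\star)
+\frac{(pq)^{\sigma_0^2\bar t/\lambda}}{p^{M^2(1+s_\star)}}+e^{-(m-1)^2p/2}.
\end{equation}
If in addition $m\geq2$ or $s_\star\log p=o(p)$, then \eqref{printed} holds for all
large $p$, with $\e_\star$ in place of $\e$.
\end{enumerate}
\end{theorem}

\begin{proof}
See Section~\ref{sec:proof:thm}.
\end{proof}

Every $(\delta,\theta)\in\cB_{m,M}$ has $\delta_j=1$ whenever
$|\theta_{\star j}|>M\epsilon$. So the conclusion drawn in SAD, that large
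coefficients are selected, also follows under the corrected hypotheses.

\begin{remark}
Suppose that $\e\neq\emptyset$. Then $\lk\leq\bar\kappa_1^2$ and
$\bar t\geq\max(1,s_\star)$, as noted at the start of the proof.
\begin{itemize}
\item We have $R\geq8\sigma_0^2\bar t(1+s_\star)\log(p)/\lambda$, so \eqref{scale}
holds if $\lambda\leq3\sigma_0^2\bar t$. In particular it holds for large $p$ if
$\lambda$ and $\sigma_0$ are fixed and $\bar t\to\infty$. For fixed
$\sigma_0,\bar\kappa_1,\lk$, the condition $s_\star\log p=o(p)$ is automatic when
the radius $\epsilon$ stays bounded, because then $s_\star^2\log p=O(p)$.
\item The proof also shows what is true on the printed event $\e$. Let $N(z)$ be
the set of $(\delta,\theta)$ with $\|\theta_\delta-\theta_\star\|_2>M\epsilon$ at
which \eqref{id} fails. For every $z\in\e$, the bound \eqref{path} holds with
$\check\Pi(N(z)\vert z)$ added to its right side. This term is unavoidable, since
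$N(z)$ is disjoint from $\cB_{m,M}$.
\item The values of $\epsilon$ and $\bar\rho$ enter the proof only through
\eqref{two} below. Hence, if
$\lambda\rho^2\|\theta_\star\|_2\leq\sigma_0\sqrt{8n\lk\bar t\log(pq)}$, the theorem
remains true with
\[
\epsilon=\sigma_0\sqrt{\frac{8\bar t\log(pq)}{n\lk}}
\]
and the corresponding $R$. This radius is smaller by a factor of at least
$\sqrt{\bar s+s_\star}$, and it satisfies \eqref{scale} when $\lambda\leq\sigma_0^2$.
\end{itemize}
\end{remark}

\section{Two counterexamples to the printed statement}\label{sec:ex}

Let $n=p=q$, let the entries of $X$ be independent uniform signs, and put
$W=X/\sqrt n$ and $\eta=0$. Take $T_\delta=\delta$, $m=2$, and
\[
\bar s=u=\rho=\sigma_0=\bar\kappa_1=\bar\kappa=\lk=1.
\]
Then $\bar t=1$, $W_j'X_j=\sqrt n$ and $|W_j'X_k|\leq\sqrt n$. Thus H\ref{H1} holds
and $\PP_\star(z\in\e)=1$ for both choices of $\theta_\star$ below.

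\subsection{The event $\e_\star$ cannot be replaced by $\e$}
Take $\theta_\star=e_1$ and $\lambda=1$. Then $\bar\rho\geq1$,
$\epsilon^2=32\log(p)/p$, and \eqref{scale} holds. The empty model uses no
instruments, so its quasi-likelihood equals $1$, the largest possible value.
Therefore
\begin{equation}\label{null}
\check\Pi(\delta=0\,\vert\, z)\geq\omega_0\geq(1-\q)^p\geq1-p^{-u}.
\end{equation}
The empty model is at distance $1$ from $\theta_\star$. So the left side of
\eqref{printed} tends to $1$, while its right side tends to $0$.

Inequality \eqref{null} holds for all data whenever $T_0=0$. This includes the
rule $T_\delta=(\delta,\delta)$ in Section~3.1 of SAD. For such rules $\e_\star$ is
empty when $\theta_\star\neq0$, and the quasi-posterior does not contract at any
fixed nonzero $\theta_\star$.

Giving instruments to the empty model does not repair the statement. Change the
example so that $q=1$, $x_{ij}=1$, $w_i=n^{-1/2}$ and $T_\delta=1$ for all
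$\delta$. Again $\PP_\star(z\in\e)=1$. By symmetry
$\check\Pi(\delta=e_1\vert z)\leq1/p$, so the left side of \eqref{printed} still
tends to $1$.

\subsection{The constant in \eqref{scale} cannot be taken below $2$}
Return to the sign design, and take $\theta_\star=0$ and $\lambda=16/c$ with
$0<c<2$. Now $\e_\star=\e$, $\epsilon^2=16\log(p)/p$ and $R=c(1+s_\star)\log p$. The
quasi-likelihood of the model $e_j$ is $\exp(-p\theta_j^2/(2\lambda))$. The models
$e_1,\dots,e_p$ have total prior probability at least $1/(2p)$, and the normalizing
constant in \eqref{post} is at most $1$. Keeping only
$M\epsilon<\theta_j<M\epsilon+1/p$, we get, for large $p$,
\[
1-\check\Pi(\cB_{m,M}\vert z)\geq\frac{1}{2p}\cdot\frac{1}{3p}\,
e^{-p(M\epsilon+1/p)^2/(2\lambda)}\geq\frac17\,p^{-2-cM^2/2}.
\]
The right side of \eqref{printed} is $O(p^{c/8-M^2})$. Hence \eqref{printed} fails
as soon as $(2-c)M^2\geq5$. For $\lambda=16$ it fails for every admissible $M$.

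\section{Proofs}\label{sec:proofs}

\subsection{Proof of Theorem \ref{thm}}\label{sec:proof:thm}
We bound a posterior probability by a supremum divided by a normalizing constant,
as in \citet{JT} and \citet{LJ}, but we do so after translating the prior.
Translated priors are a familiar comparison device in PAC-Bayesian bounds
\citep{DT}, and SAD also expand the slab density around $\theta_\star$.
Lemma~\ref{lem} is essentially their bound on the normalizing constant, of a kind
found in \citet{CSV}. We prove it in full.

If $\e_\star$ is empty there is nothing to prove, so fix $z\in\e_\star$. Put
\[
\tau\eqdef\sigma_0\sqrt{2\bar t\log(pq)},\qquad
\xi_\delta\eqdef W_\delta'(y-X\theta_\star),
\]
so that $\|\xi_\delta\|_2\leq\tau$ for all $\delta\in\Delta_{\bar s}$. Taking
$\delta=e_1$ in the definition of $\e$ gives $\lk\leq\bar\kappa_1^2$. Since
$\underline v(\delta)>0$ forces $\|T_\delta\|_0\geq\|\delta\|_0$, we also have
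$\bar t\geq\max(1,s_\star)$. By the definitions,
$R=4\tau^2(\bar s+s_\star)\bar\kappa_1^2/(\lambda\lk)
=\sqrt{\bar s+s_\star}\,\bar\rho\,\epsilon$. Together with
$\rho^2\|\theta_\star\|_2\leq\sqrt{s_\star}\,\bar\rho$, this gives
\begin{equation}\label{two}
4\tau^2\leq\lambda R,\qquad\rho^2\|\theta_\star\|_2\,\epsilon\leq R.
\end{equation}

Let $\pi_\star$ be the probability measure obtained from $\pi$ by giving
$\theta_j$ the law $\mathbf N(\theta_{\star j},\rho^{-2})$ when $\delta_j=1$. With
$h\eqdef\theta_\delta-\theta_\star$,
\[
-\frac{2}{\rho^2}\log\frac{\rmd\pi}{\rmd\pi_\star}
=\|\theta_\delta\|_2^2-\|h_\delta\|_2^2
=\|\theta_\star\|_2^2+2\pscal{\theta_\star}{h}+\|h-h_\delta\|_2^2.
\]
The term $\|\theta_\star\|_2^2$ does not depend on $(\delta,\theta)$, so it
disappears on normalizing. Thus $\check\Pi(\cdot\vert z)$ has density
$f/\mathcal C$ with respect to $\pi_\star$, where
$\mathcal C\eqdef\int f\,\rmd\pi_\star$ and
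\begin{equation}\label{f}
\log f(\delta,\theta)\eqdef-\frac{1}{2\lambda}\|\xi_\delta-M_\delta h\|_2^2
-\rho^2\pscal{\theta_\star}{h}-\frac{\rho^2}{2}\|h-h_\delta\|_2^2.
\end{equation}

\begin{lemma}\label{lem}
We have $1/\mathcal C\leq D\,(pq)^{\sigma_0^2\bar t/\lambda}$.
\end{lemma}

\begin{proof}
Keep only the model $\delta_\star$, whose probability is
$\omega_{\delta_\star}\geq\q^{s_\star}(1-1/p)^p\geq\frac14p^{-(1+u)s_\star}$. Under
$\pi_\star$ and given this model, $h$ has independent $\mathbf N(0,\rho^{-2})$
entries on $\delta_\star$ and vanishes elsewhere. Expanding the square in
\eqref{f} and using $\bar v(\delta_\star)\leq\bar\kappa$ gives
\[
\log f\geq-\frac{\tau^2}{2\lambda}+\pscal{g}{h}-\frac{n\bar\kappa}{2\lambda}\|h\|_2^2,
\qquad g\eqdef\frac1\lambda M_{\delta_\star}'\xi_{\delta_\star}-\rho^2\theta_\star .
\]
Averaging over $h$ and $-h$ turns $e^{\pscal gh}$ into $\cosh\pscal gh\geq1$. Hence
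\[
\mathcal C\geq\omega_{\delta_\star}e^{-\tau^2/(2\lambda)}\,
\PE\left[e^{-n\bar\kappa\|h\|_2^2/(2\lambda)}\right]
=\omega_{\delta_\star}(pq)^{-\sigma_0^2\bar t/\lambda}
\left(1+\frac{n\bar\kappa}{\lambda\rho^2}\right)^{-s_\star/2}.\qedhere
\]
\end{proof}

\subsubsection{Proof of part (a)}
Suppose that $\|h\|_2=r\epsilon$ with $r>M$. By \eqref{id}, which is used only
here, $\|M_\delta h\|_2\geq r\sqrt{\lambda R}$. By \eqref{two},
$\|\xi_\delta\|_2\leq\frac12\sqrt{\lambda R}$ and
$\rho^2|\pscal{\theta_\star}{h}|\leq rR$. The triangle inequality in \eqref{f} now
gives
\[
\log f\leq-\frac R2\left(r-\frac12\right)^2+rR\leq-\frac R2\,M(M-3).
\]
Since $\pi_\star$ is a probability measure,
\[
\check\Pi\left(\|\theta_\delta-\theta_\star\|_2>M\epsilon\,\vert\,z\right)
\leq e^{-M(M-3)R/2}/\mathcal C,
\]
and Lemma~\ref{lem} yields the first term of \eqref{path}.

The quasi-likelihood does not involve $\theta-\theta_\delta$. Given $\delta$, this
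vector therefore keeps its prior law, and $\|\theta-\theta_\delta\|_2^2/\gamma$ is
chi-square with at most $p$ degrees of freedom. Markov's inequality for
$\exp\left(\frac12(1-m^{-2})\chi^2_p\right)$, followed by $m\leq e^{m-1}$, gives
\[
\check\Pi\left(\|\theta-\theta_\delta\|_2>m\sqrt{\gamma p}\,\vert\,z\right)
\leq m^pe^{-(m^2-1)p/2}\leq e^{-(m-1)^2p/2}.
\]
Adding the two bounds proves \eqref{path}.

\subsubsection{Proof of part (b)}
Write $\ell\eqdef(1+s_\star)\log p$. Since $\rho\geq1$ and
$\max(2,n,\bar\kappa/\sigma_0^2)\leq p$,
\[
1+\frac{n\bar\kappa}{\lambda\rho^2}
\leq\left(1+\frac{n\bar\kappa}{\sigma_0^2}\right)\left(1+\frac{\sigma_0^2}{\lambda}\right)
\leq p^3e^{\sigma_0^2/\lambda}.
\]
Also $s_\star\sigma_0^2\leq\tau^2\leq\lambda R$, so $\log D\leq(u+3)\ell+R$. Using
$u<M$ and \eqref{scale},
\[
\log D-\frac R2M(M-3)\leq\left[M+3-1.05\,(M^2-3M-2)\right]\ell\leq-M^2\ell .
\]
The last inequality is $M^2\geq83M+102$, which holds for $M>128$. Insert this in
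\eqref{path}, bound the posterior probability by $1$ outside $\e_\star$, and take
expectations. This proves \eqref{main}.

Finally, the last term of \eqref{main} is at most $e^{-(m-1)p/2}$ if $m\geq2$. If
$s_\star\log p=o(p)$, it is at most $p^{-M^2(1+s_\star)}$ for large $p$. In both
cases \eqref{main} implies \eqref{printed} with $\e_\star$ in place of $\e$.
\qed

\end{document}
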